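# Block Rewards against Strategic Compounding: A One-Third Threshold for Proof-of-Stake Chains with Announced Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

In proof-of-stake (PoS), block rewards become stake, so any profit from selfish mining compounds. Fanti et al. showed that geometric rewards are the most equitable under honest behavior, and expected that changing the reward function alone could not control strategic proposers. We study this question for the synchronous longest-chain protocol with one leader per slot and honest leaders who are always online. We allow a block's reward to depend on which slots of the main chain are empty.

We give a reward function that equals the geometric one on honest executions and protects against every coalition with less than one third of the stake. Outside an event of small probability, no strategy ever gives the coalition a larger fraction of the stake than honest behavior would have given it on the same lottery.

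When leaders are announced at least five slots ahead, one third is optimal. Consider any nonnegative, proposer-independent reward function whose payments are small and settle quickly. A coalition above one third can raise its fraction by a constant times the logarithm of the token supply, up to any prescribed fraction below one. Without lookahead, the same holds above $(3-\sqrt5)/2$ if the coalition wins ties. If slots can be leaderless without the chain recording it, the same holds for every positive stake, provided the coalition sees the whole lottery far enough ahead.

## 1 Introduction

Security proofs for longest-chain PoS protocols assume that the adversary holds less than half of the stake at all times. But the protocol itself redistributes stake. A coalition that collects more than its share of the rewards is elected more often, and then collects more still. Whether an honest majority survives therefore depends on the reward function.

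Fanti, Kogan, Oh, Ruan, Viswanath and Wang [5] began the quantitative study of this feedback. They proved that among schedules issuing $R$ tokens over $T$ blocks, the *geometric* schedule minimizes the variance of each honest party's fractional stake. Their simulations also showed that it gives no protection against selfish mining. They left such protection as an open problem, and expected that the reward function alone could not provide it [5, Sections 6.2 and 7].

A single-leader PoS chain contains information that a fixed schedule ignores. Every orphaned block leaves an empty slot, or *gap*, in the main chain. The difficulty is that the chain does not show who caused the gap.

For example, suppose slot 10 is the only gap. Its leader may have skipped it. The preceding leaders may have withheld their blocks and then displaced block 10. Or the following leaders may have built around it. These are three disjoint sets of suspects, so no way of dividing a penalty charges each of them more than a third. Since a coalition cares about its fraction of the stake, this suggests that penalties deter only coalitions below one third.

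We show that this bound is attained against all strategies, and that above it the failure is a takeover. There are three contributions.

1. **Protection below one third (Theorem 1).** We define the *clean geometric reward*, which pays the geometric schedule to those blocks that lie in no short interval that is at least half empty. It uses no fines, identities or extra messages, and leaves the fork choice unchanged. Suppose honest leaders are online and the coalition starts below $1/3$. With high probability, its fractional stake stays at or below its honest value, for all times and all strategies simultaneously. Every gap makes it strictly smaller. This holds even if the coalition knows the entire lottery and wins all ties.

2. **Takeover above one third (Theorem 2(a)).** With five slots of lookahead, a coalition above $1/3$ defeats every nonnegative, proposer-independent reward function with small, quickly settling payments. Its fraction grows in proportion to the logarithm of the supply, up to any fixed level below one. Such a system must limit its issuance or lose its honest majority.

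3. **The role of the lottery (Theorem 2(b), (c)).** In the model of [5], which has no lookahead, a coalition that wins ties takes over from any stake above $(3-\sqrt5)/2\approx0.382$. If leaderless slots occur and look like gaps, a coalition that sees enough of the upcoming lottery takes over from any positive stake.

Section 2 gives the model and the new reward function. Section 3 proves the positive result, and Section 4 discusses parameters. Section 5 proves the takeover theorem. Section 6 treats fines and identities.

### 1.1 Related work

Roşu and Saleh [15] and Tang [17] developed the Pólya urn analysis of stake shares for proposers who follow the protocol.

Selfish mining is due to Eyal and Sirer [4] and was optimized in [16]. Brown-Cohen et al. [2] showed that predictable leaders make it easier in PoS, and Neuder et al. [12] studied it in Tezos. Ferreira and Weinberg [6] placed the profitability threshold between $0.308$ and $0.325$ for constant rewards, fixed stakes, no lookahead, and ties broken against the attacker. They also simulated the resulting growth of the attacker's stake. Those thresholds, like the $1/3$ in [4], concern one reward function. Ours is an optimum over reward functions and does not depend on how ties are broken.

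Incentive guarantees up to one half are known when the protocol may be changed. FruitChains [13] and Ouroboros [10] obtain approximate equilibria through additional fruits or endorsements. Colordag [1] computes proof-of-work rewards from a graph that records forks. Mueller-Frank, Pan and Tamuz [11] change the rule by which miners switch chains. For committee-based consensus, Wang, Yu and Fang [18] bound the Byzantine share of rewards using quorum certificates. We keep the plain longest-chain protocol, in which orphaned blocks are not recorded. Theorem 2 shows that, with lookahead, going beyond $1/3$ requires leaving our class of reward functions.

We borrow several ideas. Colordag withholds rewards from both sides of a fork, and its $\varepsilon$-sure equilibrium is the kind of guarantee we obtain. Buterin [3] analyzed penalties for faults that cannot be attributed. Our clean slots adapt the pivots of Pass and Shi [14] and the Catalan slots of Kiayias, Quader and Russell [9]. Those are defined from the hidden sequence of honest and adversarial leaders and are used to prove consistency. We apply the definition to the public sequence of blocks and gaps, and use it to make payments. The three-suspect argument follows the pattern of Fischer, Lynch and Merritt [7].

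## 2 Models and Notation

### 2.1 A PoS model with strategic proposers

We use the strategic model of [5, Section 5.1], with an added lookahead parameter. Write $[t]=\{1,\dots,t\}$. Logarithms are natural.

There is a coalition $A$ and an honest remainder $H$. The initial supply is $1$, of which $A$ holds $\alpha\in(0,1)$. At the end of slot $t\in[T]$ the supply is $S(t)$, and $A$ holds the fraction $v(t)$.

Fix a *lookahead* $\ell\ge0$ and put $\tau(n)=\max\{n-\ell-1,0\}$. The leader $W(n)$ of slot $n$ is drawn and announced just after slot $\tau(n)$. We realize the lottery by independent uniform variables $U_n\in[0,1]$:
$$W(n)=A\iff U_n\le v(\tau(n)).$$
During slot $t$, the leaders up to slot $t+\ell$ are therefore known. The model of [5] has $\ell=0$.

Slot $t$ proceeds as follows.

1. If $W(t)=H$, the leader extends the main chain by one block and publishes it.
2. The coalition may publish blocks for any slots $n\le t$ that it leads. Slot numbers must increase strictly along every chain.
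3. A longest published chain becomes the main chain.

Ties are broken by an arbitrary rule. We write $\gamma=1$ for the rule under which a chain just published by $A$ wins a tie, and the main chain is otherwise kept. A strategy is *covert* if it never publishes two blocks for one slot.

Let $C_t\subseteq[t]$ be the set of slots occupied in the main chain at the end of slot $t$. The other slots of $[t]$ are *gaps*, and $g(t)$ is their number.

### 2.2 Modeling assumptions

As in [5], the system is closed, rewards count as stake at once, and honest blocks arrive within their slot. The lottery variables do not depend on block contents. Transaction fees are not modeled.

Unless stated otherwise, every slot has a leader and honest leaders are online. We also consider *hidden vacancies*, where each slot independently has a leader only with probability $p\in(0,1)$. The reward function sees a vacant slot as an ordinary gap. The coalition's lookahead shows it which slots are vacant, as in the full-information model of [9].

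### 2.3 Block reward choices

**Definition 1.** A *block reward function* assigns a number $f(n;C,t)\ge0$ to each $n\in C\subseteq[t]$. This is the amount credited at time $t$ to the block in slot $n$ when the main chain occupies $C$. Thus
$$S(t)=1+\sum_{n\in C_t}f(n;C_t,t),\qquad v(t)=\frac1{S(t)}\Big(\alpha+\sum_{n\in C_t:\,W(n)=A}f(n;C_t,t)\Big).$$
The function has *maturity* $\Delta$ if $f(n;C,t)=f(n;C\cap[n+\Delta],n+\Delta)$ whenever $t\ge n+\Delta$. It has *step size* $\theta$ if always $f(n;C,t)\le\theta\big(1+\sum_{j\in C}f(j;C,t)\big)$.

As in [5], the reward does not depend on who proposed the block. The schedules of [5], indexed by block height, have maturity $0$. Definition 1 is wider because a reward may also depend on the gaps.

Fix $R>0$ and an integer $\Delta\ge1$. The geometric schedule of [5] is
$$r_g(j)=(1+R)^{j/T}-(1+R)^{(j-1)/T}.$$

**Definition 2.** Given $C\subseteq[t]$, an interval of $[t]$ is *sparse* if it has at most $\Delta$ slots and at least half of them are gaps. A slot is *clean* if it lies in no sparse interval. The *clean geometric reward* pays $r_g(j)$ to the block in the $j$th clean slot, and nothing to other blocks.

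A gap is never clean. Here is an example with $\Delta\ge4$.

```
slot        1  2  3  4  5  6  7  8  9 10 11 12 13 14
block       x  x  x  .  x  x  x  x  x  .  .  x  x  x
index j     1  2  -  -  -  3  4  -  -  -  -  -  -  5
```

This function has maturity $\Delta$. Each payment is the same fraction
$$\theta=1-(1+R)^{-1/T}\le\frac{\log(1+R)}T\tag{1}$$
of the supply just after that payment, so the step size is $\theta$. If everyone is honest, all slots are clean and the function is the geometric reward. For $\ell=0$ it therefore has the optimal equitability of [5, Theorem 1].

We use the Hoeffding–Azuma inequality [8] in the following form. Let $M$ be a martingale with $M_0=0$ whose $i$th increment lies, given the past, in an interval of fixed length $\lambda_i$. Then for $x>0$,
$$\mathbb P\big(\max_nM_n\ge x\big)\le\exp\Big(-2x^2\Big/\sum_i\lambda_i^2\Big).\tag{2}$$

## 3 Equitability under Strategic Behavior

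Let $u(t)$ be the fractional stake that $A$ would hold under the clean geometric reward if it behaved honestly, on the same variables $U_n$. Then $u(0)=\alpha$ and
$$u(n)=u(n-1)+\theta\big(\xi_n-u(n-1)\big),\qquad \xi_n=\mathbf 1\{U_n\le u(\tau(n))\}.\tag{3}$$
By induction, $\mathbb E\,u(n)=\alpha$. Put $\sigma^2=\log^2(1+R)/T$.

**Theorem 1.** *Use the clean geometric reward, with any lookahead and any tie-breaking rule. Let $b\le1/3$ satisfy $x:=b-\alpha-\ell\sigma^2>0$. There is an event $\mathcal E$, depending only on the variables $U_n$, with*
$$\mathbb P(\mathcal E^c)\le e^{-2x^2/\sigma^2}+18\,Te^{-\Delta/18},$$
*on which the following hold for every strategy of $A$ and every $t\le T$.*

*(i) We have $u(t)\le b$ and*
$$v(t)\le u(t)-\frac{(1-3b)\,\theta}{1+R}\,g(t).$$

*(ii) At least $t-3g(t)$ blocks are paid, and $g(t)\le|\{n\le t:U_n\le b\}|$.*

The comparison holds for each lottery outcome in $\mathcal E$. It therefore covers strategies that know all the $U_n$ in advance and strategies that are not covert. On $\mathcal E$, honesty is a best response for every utility that increases with the coalition's fractional stake. Moreover, for every $z$,
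$$\mathbb P(v(t)>z)\le\mathbb P(u(t)>z)+\mathbb P(\mathcal E^c),\qquad \mathbb E\,v(t)\le\alpha+\mathbb P(\mathcal E^c).$$
So the honest urn controls the whole upper tail of a strategic party's wealth. Part (ii) shows that, for $b<1/3$, issuance continues during an attack.

The idea is that every stretch of unpaid slots is at least one third adversarial. Had the stretch been paid, it would have raised a fraction that was below one third.

### 3.1 Proof of Theorem 1

Fix a time $t$. A *segment* is a maximal interval of $[t]$ containing no honest block of the main chain. A *run* is a maximal interval of slots that are not clean. A slot is *adversarial* if $A$ leads it.

**Lemma 1.** *In every execution, at least half of the slots of each segment are adversarial. If all segments have at most $\Delta$ slots, then a run with $g$ gaps has at most $3g$ slots, and at least $g$ of its slots are adversarial.* (Proof in Appendix A.)

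**The event.** Let $\mathcal E_1$ be the event that $u(n)\le b$ for all $n\le T$. Let $\mathcal E_2$ be the event that, in every interval of $[T]$ with more than $\Delta$ slots, fewer than half of the slots have $U_n\le1/3$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

The process $M_n=\theta\sum_{k\le n}(\xi_k-u(\tau(k)))$ is a martingale whose increments have range $\theta$. Since $u$ moves by at most $\theta$ per slot, $|u(\tau(k))-u(k-1)|\le\ell\theta$. By (1) and (3),
$$u(n)\le\alpha+M_n+\ell\sigma^2.\tag{4}$$
So (2) gives $\mathbb P(\mathcal E_1^c)\le e^{-2x^2/\sigma^2}$. Also by (2), a given interval of $k$ slots violates $\mathcal E_2$ with probability at most $e^{-k/18}$. Hence
$$\mathbb P(\mathcal E_2^c)\le T\sum_{k>\Delta}e^{-k/18}\le18\,Te^{-\Delta/18}.$$

**The comparison.** Work on $\mathcal E$ and use induction on $t$. Suppose that $v(s)\le u(s)$ for all $s<t$. Every adversarial slot $n\le t$ then satisfies
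$$U_n\le v(\tau(n))\le u(\tau(n))\le b,\tag{5}$$
and in particular has $\xi_n=1$. By $\mathcal E_2$ and the first part of Lemma 1, all segments at time $t$ have at most $\Delta$ slots. So the second part of the lemma applies.

Replay the payments for the chain $C_t$ in slot order. Put $y(0)=\alpha$ and
$$y(n)=\begin{cases}(1-\theta)\,y(n-1)+\theta\,\mathbf 1\{W(n)=A\}&\text{if $n$ is clean},\\ y(n-1)&\text{otherwise.}\end{cases}$$
Then $v(t)=y(t)$. Let $e(n)=u(n)-y(n)$, so that $e(0)=0$.

At a clean slot, (5) gives $e(n)\ge(1-\theta)e(n-1)$. Across a run $I$ with $g$ gaps, $y$ is constant. By Lemma 1, $e$ therefore increases by
$$\theta\sum_{n\in I}\big(\xi_n-u(n-1)\big)\ \ge\ \theta\,(g-b|I|)\ \ge\ \theta(1-3b)\,g.$$
Every gap lies in a run, and there are at most $T$ clean slots. Hence
$$e(t)\ge(1-\theta)^T\,\theta(1-3b)\,g(t).$$
Since $(1-\theta)^T=1/(1+R)$, this proves (i) and completes the induction.

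Summing Lemma 1 over the runs shows that at most $3g(t)$ slots are not clean and that at least $g(t)$ slots are adversarial. With (5), this proves (ii). ∎

### 3.2 Unavailable leaders

The bound degrades linearly when honest leaders miss slots.

**Remark 1.** *Take $\Delta=T$. Let $O$ be a fixed set of at most $\eta T$ slots that may be vacant, or whose honest leaders may be absent or late. Let $x>0$, and suppose that*
$$b:=\alpha+\eta\log(1+R)+\ell\sigma^2+x\le1/3.$$
*Then, with probability at least $1-e^{-2x^2/\sigma^2}$, every strategy has $v(t)\le b$ for all $t\le T$.*

*Proof.* Count the slots of $O$ as adversarial in Lemma 1 and in the definition of segments. Set $\xi_n=1$ for $n\in O$ in (3), and omit these slots from $M$. The right side of (4) grows by at most $\theta|O|\le\eta\log(1+R)$. The event $\mathcal E_2$ is vacuous, and the comparison is unchanged. ∎

## 4 Practical Parameter Selection

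Apart from $R$ and $T$, the designer chooses only $\Delta$. The choice $\Delta\ge18\log(18T/\varepsilon)$ makes the second error term in Theorem 1 at most $\varepsilon$. It does not depend on how close $\alpha$ is to $1/3$.

For example, take $T=2.6\times10^6$, which is about a year of twelve-second slots. Let $R=0.05$ and $\ell=64$. With $\Delta=720$, a reward depends on only the next 2.4 hours of the chain. For a coalition with $\alpha=0.33$, Theorem 1 with $b=1/3$ gives $\mathbb P(\mathcal E^c)<10^{-9}$.

## 5 Takeover by a Minority

We consider three settings. Each has a threshold $a_0<\alpha$ and a window length $L$. In setting (c), put $k=\lfloor1/\alpha\rfloor+1$.

| Setting | Leaders | Lookahead | Ties | Initial stake | $a_0$ | $L$ |
|---|---|---|---|---|---|---|
| (a) | every slot | $\ell\ge5$ | any rule | $\alpha>1/3$ | $1/3$ | $6$ |
| (b) | every slot | $\ell\ge0$ | $\gamma=1$ | $\alpha>\frac{3-\sqrt5}2$ | $\frac{3-\sqrt5}2$ | $3$ |
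| (c) | hidden vacancies | $\ell\ge2k-1$ | any rule | $\alpha>0$ | $1/k$ | $2k$ |

**Theorem 2.** *Fix one of these settings and $\beta\in(\alpha,1)$. There is a constant $c>0$, depending only on the setting, $\alpha$, $\beta$, and in (c) on $p$, with the following property.*

*Let $0<\varepsilon\le c$. Let $f$ be any block reward function with maturity $\Delta$ and step size $\theta$ such that $(\Delta+\ell+L)\theta\le\varepsilon/8$. Then $A$ has a covert strategy for which, with probability at least $1-T\exp(-\varepsilon^2/(4L\theta))$,*
$$v(t)\ \ge\ \min\{\alpha+c\log S(t),\ \beta\}-\varepsilon\qquad\text{for all }t\le T.$$

The coalition thus holds at least $\beta-\varepsilon$ once the supply reaches $e^{(\beta-\alpha)/c}$. This level does not depend on $f$ or $T$. The constant $c$ comes from a compactness argument and may be small.

The two theorems together locate the threshold.

**Corollary 1.** *Suppose every slot has a leader. Fix $\ell\ge5$, and let $T\to\infty$. Each of the following holds with probability $1-o(1)$.*

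*(i) If $\alpha<1/3$ and $R$ is fixed, the clean geometric reward with $\Delta=\lceil36\log T\rceil$ ensures $\max_tv(t)\le\alpha+o(1)$ and $S(T)\ge(1+R)^{1-3\alpha-o(1)}$ against all strategies.*

*(ii) If $1/3<\alpha<\beta<1$, then against any block reward functions with $\theta(\Delta+\log T)\to0$, a suitable covert strategy achieves $v(T)\ge\min\{\alpha+c\log S(T),\beta\}-o(1)$.*

*Proof.* For (i), take $b=\alpha+T^{-1/4}$ in Theorem 1. By (2), with probability $1-o(1)$ at most $(\alpha+o(1))T$ slots have $U_n\le b$. For (ii), let $\varepsilon\to0$ slowly enough that $\varepsilon\ge8(\Delta+\ell+6)\theta$ and $\varepsilon^2\ge48\,\theta\log T$. ∎

The reward function in (i) satisfies the condition in (ii), so both statements concern the same class.

### 5.1 An attack on one window

The coalition arranges that, given the pattern of gaps, *every* surviving block is disproportionately likely to be its own. Then it does not matter which blocks the reward function pays.

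Consider a window of $L$ consecutive slots, relabeled $1,\dots,L$. Each nonvacant slot is independently *active* with probability $a$. The coalition controls the set $X$ of active slots, and all other leaders behave honestly.

A *window strategy* is a covert strategy that uses only the labels of this window, as the lookahead reveals them. It leaves the earlier main chain intact and publishes nothing after the window ends. Its *outcome* is the set $C\subseteq[L]$ of slots occupied in the main chain at the end of the window.

**Lemma 2.** *In each setting there is a continuous function $V:(a_0,1)\to(0,\infty)$ with the following property. For every $a\in(a_0,1)$, some randomized window strategy satisfies*
$$\mathbb P(n\in X\mid\text{outcome}=C)\ \ge\ a+V(a)$$
*for every outcome $C$ of positive probability and every $n\in C$. In settings (a) and (c), the strategy never creates a tie.* (Proof in Appendix B.)

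### 5.2 Proof of Theorem 2

Put $\alpha'=(a_0+\alpha)/2$. Choose $c>0$ with $c\le\alpha-\alpha'$ and $3c\le\min_{[\alpha',\beta]}V$. Let $D=\Delta+\ell+L$, so that $D\theta\le\varepsilon/8\le1/8$. For $z\ge1$ define
$$\varphi(z)=\min\{\alpha+c\log z,\ \beta\}-\varepsilon\ \in[\alpha',\beta].$$
This function is nondecreasing, and
$$\varphi(z')\ge\varphi(z)-c\log(z/z')\qquad(1\le z'\le z).\tag{6}$$

The main obstacle is that later elections depend on who received earlier rewards. We remove this dependence by letting the coalition attack with only a publicly determined part of its stake.

**Step 1: an ideal process.** Divide the slots into consecutive windows of length $L$. If the last window is incomplete, run the lottery beyond $T$. Let $C$ be the union of the window outcomes. For $n\le T-\Delta-L$, put $f_n=f(n;C\cap[n+\Delta],n+\Delta)$ if $n\in C$, and $f_n=0$ otherwise. Define
$$Z_m=1+\sum_{n\le m}f_n,\qquad Y_m=\alpha+\sum_{n\le m}f_n\mathbf 1\{n\text{ is active}\},$$
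with $Z_m=1$ and $Y_m=\alpha$ for $m\le0$.

For each slot $n$ of the window $\{s+1,\dots,s+L\}$, set $a_n=\varphi(Z_{s-D})$. This value is determined by the outcomes of earlier windows. Declare a nonvacant slot $n$ active if $U_n\le a_n$. In this window, play the strategy of Lemma 2 with that parameter and fresh randomness. The resulting process makes no reference to $v$.

Let $t\le T$ and $m=t-\Delta-L$. The sets $C_t$ and $C$ agree on $[t-L]$. So at time $t$ every block $n\le m$ is credited exactly $f_n$. There are at most $D$ other blocks, and hence
$$(1-D\theta)\,S(t)\le Z_m\le S(t).\tag{7}$$
It follows that
$$f_n\le2\theta Z_m\qquad(n\le m\le T-\Delta-L).\tag{8}$$

**Step 2: the conditional mean.** The joint law of the labels and outcomes is a product over windows. Each factor depends on earlier windows only through their outcomes. Therefore, conditionally on all of $C$, the active sets of different windows are independent, and each has the law it has given its own outcome in Lemma 2. In particular,
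$$\mathbb P(n\text{ is active}\mid C)\ge a_n+3c\qquad(n\in C).$$

Fix $1\le m\le T-\Delta-L$ and write $Z=Z_m$. Let $n\le m$ lie in the window that starts after slot $s$. Then $n-(s-D)\le2D$, so (8) gives $Z_{s-D}\ge(1-4D\theta)Z_n\ge Z_n/2$. By (6),
$$a_n\ge\varphi(Z)-c\log2-c\log(Z/Z_n),\qquad \alpha=\varphi(1)+\varepsilon\ge\varphi(Z)-c\log Z+\varepsilon.$$
Since $f_n=Z_n-Z_{n-1}$, we also have
$$\sum_{n\le m}f_n\log(Z/Z_n)\le\int_1^Z\log(Z/z)\,dz=Z-1-\log Z.$$
Combining these bounds and using $\varepsilon\le c$,
$$\mathbb E[Y_m\mid C]\ \ge\ Z\varphi(Z)+\varepsilon+(2-\log2)\,c\,(Z-1)\ \ge\ Z\big(\varphi(Z)+\varepsilon\big).$$

**Step 3: concentration.** Given $C$, the variable $Y_m-\alpha$ is a sum of independent contributions, one per window. Their ranges sum to at most $Z$, and each is at most $2L\theta Z$ by (8). The squared ranges therefore sum to at most $2L\theta Z^2$. Apply (2) to the lower tail and take a union bound over $m$. With probability at least $1-T\exp(-\varepsilon^2/(4L\theta))$,
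$$Y_m\ge Z_m\big(\varphi(Z_m)+\varepsilon/2\big)\qquad\text{for all }m\le T-\Delta-L.\tag{9}$$
For $m\le0$ this inequality is immediate.

**Step 4: the real strategy.** The coalition computes $a_n$ from the public chain. It marks each slot $n$ that it leads as active with probability $\min\{1,a_n/v(\tau(n))\}$. It plays its other slots as an honest leader would, and applies the window strategies to the active slots. We may couple the marks with the lottery so that $n$ is active exactly when $W(n)=A$ and $U_n\le a_n$.

We show by induction that on the event (9), the real and ideal processes have the same active slots and the same chains. Suppose they agree through slot $t$, and put $m=t-\Delta-L$. Rewards are nonnegative, so (7) and (9) give
$$v(t)\ge\frac{Y_m}{S(t)}\ge(1-D\theta)\big(\varphi(Z_m)+\varepsilon/2\big)\ge\varphi(Z_m)+\frac{3\varepsilon}8.\tag{10}$$
The same bound holds at all earlier times.

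Let slot $t+1$ lie in the window that starts after $s$. Any label consulted in slot $t+1$ belongs to a slot $n$ of this window with $s-\ell\le\tau(n)\le t$. By (10),
$$v(\tau(n))\ge\varphi(Z_{\tau(n)-\Delta-L})\ge\varphi(Z_{s-D})=a_n.$$
So each such slot that is active in the ideal process is led by $A$. The two processes therefore agree through slot $t+1$.

Hence (10) holds for all $t\le T$. Finally, (6) and (7) give
$$\varphi(S(t))\le\varphi(Z_m)+2cD\theta\le\varphi(Z_m)+\varepsilon/4.$$
Thus $v(t)\ge\varphi(S(t))$, as claimed. ∎

## 6 Discussion

### 6.1 Fines and identities

Definition 1 excludes fines and payments that depend on the proposer. Allowing them does not remove the obstacle at one third, as long as skipping blocks is to be costly.

**Proposition 3.** *Let three parties $P_1,P_2,P_3$ each start with $1/3$ of the stake, and let $\ell\ge4$. Let their fractional stakes at time $t$ be an arbitrary function of $W(1),\dots,W(t)$ and $C_t\cap[t-2]$. There are covert strategies $\pi_1,\pi_2,\pi_3$, where $\pi_2$ only skips some of its own blocks, with the following property. If $m_i$ is the expected final fraction of $P_i$ when it alone deviates to $\pi_i$, then*
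$$m_1+m_2+m_3=1.$$

*Proof.* Use windows of five slots, and act only in windows whose leaders are $(P_1,P_1,P_2,P_3,P_3)$.

- Under $\pi_1$, party $P_1$ withholds its two blocks and publishes them just after the third block appears.
- Under $\pi_2$, party $P_2$ skips its block.
- Under $\pi_3$, party $P_3$ builds its two blocks on the second block and publishes them in the fifth slot.

Each deviation leaves exactly the third slot empty, and none creates a tie. By induction on $t$, the three executions can be coupled to have the same leaders and the same sets $C_t\cap[t-2]$. They then have the same stake vectors, whose coordinates sum to one. ∎

So if skipping costs $P_2$ an expected fraction $\lambda>0$ of the stake, one of the other parties gains at least $\lambda/2$ by attacking.

### 6.2 Scope of the guarantees

Theorem 1 protects the honest parties as a group. A coalition willing to lose stake can still harm a particular honest party, although by Lemma 1 it forfeits at least one payment for every two honest payments it cancels. Income from transaction fees could also offset its losses.

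Theorem 2 and Proposition 3 do not apply to protocols whose rewards use further evidence, such as votes or references to orphaned blocks.

## 7 Conclusion

In a synchronous single-leader chain with online honest leaders, the reward function alone can prevent strategic compounding below one third of the stake. It does so without changing honest executions. With five slots of lookahead, no nonnegative, proposer-independent function with small, quickly settling payments has a higher threshold.

Two questions remain open. With no lookahead and $\gamma=1$, our results place the best threshold between $1/3$ and $(3-\sqrt5)/2$, but do not determine it. With hidden vacancies, our attack uses advance knowledge of which slots have honest leaders. We do not know whether a coalition that foresees only its own slots can do as well.

## Appendix A: Proof of Lemma 1

**Segments.** Each honest block extends a longest published chain and is published at once. So the heights of honest blocks increase strictly with their slots.

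Let $J$ be a segment with $q$ honest slots. Just before $J$ is the genesis block or an honest main-chain block, of height $h$ say. The honest blocks produced in $J$ have $q$ distinct heights above $h$. If $J$ ends at $t$, the main chain has height at least $h+q$. Otherwise the slot after $J$ holds an honest main-chain block of height at least $h+q+1$.

In both cases the main chain has at least $q$ blocks in $J$. All of them are adversarial, and all $q$ honest slots of $J$ are gaps. This proves the first claim.

For a set $K$ of slots, let $\mathrm{bl}(K)$ and $\mathrm{gap}(K)$ count its main-chain blocks and its gaps. Let $I$ be a run with $g$ gaps.

**Length of a run.** A sparse interval contains no clean slot, so $I$ is a union of sparse intervals. Choose a minimal family of them with union $I$. No slot lies in three members, because among three intervals with a common point, two cover the third. Summing over the members $K$,
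$$\mathrm{bl}(I)\le\sum_K\mathrm{bl}(K)\le\sum_K\mathrm{gap}(K)\le2g.$$
Thus $|I|\le3g$.

**Adversarial slots of a run.** Let $J$ be a segment that meets $I$. We claim that $\mathrm{bl}(I\cap J)$ is at least the number of honest slots in $I\cap J$. If $J\subseteq I$, this was shown above.

Otherwise some slot $n\in J\setminus I$ is adjacent to $I\cap J$. It is clean, by the maximality of $I$. The interval $(I\cap J)\cup\{n\}$ lies in $J$, so it has at most $\Delta$ slots. It contains a clean slot, so it is not sparse and has more blocks than gaps. Removing $n$ gives $\mathrm{bl}(I\cap J)\ge\mathrm{gap}(I\cap J)$. This proves the claim, since the honest slots of $J$ are gaps.

The adversarial slots of $I\cap J$ are its blocks together with its adversarial gaps. By the claim, they number at least $\mathrm{gap}(I\cap J)$. Every gap lies in exactly one segment, so summing over $J$ gives at least $g$ adversarial slots in $I$. ∎

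## Appendix B: Proof of Lemma 2

In each setting we use the finite set of deterministic window strategies described below, together with the honest strategy. This set does not depend on $a$.

Form a matrix game whose rows are these strategies. Its columns are the pairs $(n,C)$, where $C$ is a possible outcome and $n\in C$. The entry in row $\pi$ and column $(n,C)$ is
$$\mathbb E_\pi\big[(\mathbf 1\{n\in X\}-a)\,\mathbf 1\{\text{outcome}=C\}\big].$$
Let $V(a)$ be the value when the row player maximizes. The entries are polynomials in $a$, so $V$ is continuous. If $V(a)>0$, an optimal mixed strategy satisfies the lemma, because dividing by $\mathbb P(\text{outcome}=C)\le1$ only increases a positive number.

Suppose instead that $V(a)\le0$. By the minimax theorem there are weights $w_n(C)\ge0$, not all zero, such that every row has $\mathbb E\,G(X,\text{outcome})\le0$, where
$$G(X,C)=\sum_{n\in C}w_n(C)\big(\mathbf 1\{n\in X\}-a\big).$$
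Put $w_n(C)=0$ for $n\notin C$, and $F(C)=\sum_nw_n(C)$. The honest strategy has $\mathbb E\,G=0$, so no row improves on it. We show that all weights vanish, which is a contradiction.

In settings (a) and (b), the outcomes are $[L]$ and the sets $[L]\setminus\{j\}$. Write
$$w_n=w_n([L]),\qquad d^j_n=w_n-w_n([L]\setminus\{j\}),\qquad \delta_j=\sum_nd^j_n.$$
Then $d_n^j\le w_n$ and $d^j_j=w_j$. Suppose a row *removes $j$ on an event $E$* of positive probability, meaning that its outcome is $[L]\setminus\{j\}$ on $E$ and $[L]$ otherwise. Comparison with the honest strategy gives
$$\sum_nd^j_n\,\mathbb P(n\in X\mid E)\ \ge\ a\,\delta_j.\tag{11}$$
For $E=\{X=[L]\setminus\{j\}\}$, this reads $w_j\le(1-a)\delta_j$. Whenever that row is available,
$$\delta_j\le0\ \Longrightarrow\ w_j=\delta_j=0.\tag{12}$$

### Setting (a)

The coalition knows $X\subseteq[6]$ in the first slot of the window. It can remove $j$ without a tie in three cases.

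- If $j\in X$, it skips slot $j$.
- If $j\notin X$ and $j-2,j-1\in X$, it withholds these two blocks until block $j$ appears.
- If $j\notin X$ and $j+1,j+2\in X$, it builds these two blocks on the parent of block $j$ and publishes them together.

For each $j$ and each set $X_0$ meeting one of these conditions, include the row that removes $j$ on $\{X=X_0\}$. Then (11) becomes
$$\sum_{n\in X_0}d^j_n\ge a\,\delta_j.\tag{13}$$
The set $[6]\setminus\{j\}$ qualifies for every $j$, so (12) is always available.

For $j=3$, add (13) over the three sets $\{1,2\},\{3\},\{4,5,6\}$. This gives $\delta_3\ge3a\,\delta_3$. Since $a>1/3$, we get $\delta_3\le0$, and so $w_3=\delta_3=0$. The sets $\{1,2,3\},\{4\},\{5,6\}$ give $w_4=\delta_4=0$ in the same way.

For $j=2$ and $j=5$, take $X_0=\{3,4\}$. Then $a\delta_j\le w_3+w_4=0$, so $w_j=\delta_j=0$. The same argument now applies to $j=1$ with $X_0=\{2,3\}$, and to $j=6$ with $X_0=\{4,5\}$.

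Thus $F([6])=0$, and $F([6]\setminus\{j\})=F([6])-\delta_j=0$ for every $j$.

### Setting (b)

Write label patterns with $\mathsf A$ for active, $\mathsf H$ for inactive and $*$ for either. With $\gamma=1$, the following rows need no lookahead.

- *Remove 2 on $\mathsf{HHA}$; remove 2 on $\mathsf{AHA}$; remove 1 on $\mathsf{HA}*$.* The active leader after the removed slot builds on the parent of the previous block and wins the tie.
- *Remove 2 on $\mathsf{AH}*$; remove 3 on $*\mathsf{AH}$; remove 3 on $\mathsf{AAH}$.* The active leader before the removed slot withholds its block for one slot. If the next slot is inactive, it publishes and wins the tie. Otherwise it publishes both blocks, and no gap remains.
- *Remove 2 on $\mathsf{HAH}$.* After $\mathsf{HA}$, withhold block 2. Abandon it if slot 3 is inactive, and publish blocks 2 and 3 otherwise.
- *Row $\pi^*$.* Act as in the previous row, but on $\mathsf{HAA}$ build blocks 2 and 3 on the parent of block 1.

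Apply (11) with $j=2$ to the events $\mathsf{HHA}$, $\mathsf{HAH}$ and $\mathsf{AH}*$:
$$d^2_3\ge a\delta_2,\qquad d^2_2\ge a\delta_2,\qquad d^2_1+a\,d^2_3\ge a\delta_2.$$
Multiply the first inequality by $1-a$ and add the other two. This gives $\delta_2\ge a(3-a)\delta_2$. For $(3-\sqrt5)/2<a<1$ we have $a(3-a)>1$, so $\delta_2\le0$. The row for $\mathsf{AHA}$ and (12) give $w_2=\delta_2=0$.

The row for $\mathsf{HA}*$ gives $a\,w_1\le(1-a)d^1_2\le(1-a)w_2=0$. The row for $*\mathsf{AH}$ gives $a\,w_3\le(1-a)d^3_2\le0$. Hence $F(\{1,2,3\})=F(\{1,3\})=0$.

The row for $\mathsf{AAH}$ now has $\mathbb E\,G=a^2(1-a)^2F(\{1,2\})$. The row $\pi^*$ has $\mathbb E\,G=a^2(1-a)^2F(\{2,3\})$. Both are at most zero, so these weights vanish too.

### Setting (c)

Let $B\subseteq[L]$ be the set of nonvacant slots. The coalition knows $(X,B)$ in the first slot of the window. Every pair with $X\subseteq B$ has positive probability, and the honest outcome is $B$.

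For each pair $(X,B)$ and each outcome $C$ that the coalition can force there without a tie, include a row that does so and is otherwise honest. Comparison with the honest strategy gives
$$G(X,C)\le G(X,B).\tag{14}$$

Let $P_i=\{2i-1,2i\}$ for $i\in[k]$. When $X=P_i$, the coalition can remove the nearest element of $B$ on either side of $P_i$, by the two-block attacks of setting (a).

Starting from $[L]$, delete such nearest elements one at a time to obtain sets
$$[L]=B_0\supset B_1\supset\dots\supset B_{L-2}=P_i.$$
Apply (14) to each pair $(P_i,B_r)$ with outcome $B_{r+1}$. This gives
$$G(P_i,[L])\ \ge\ G(P_i,P_i)=(1-a)F(P_i)\ \ge\ 0.$$
The sets $P_i$ partition $[L]$, so summing over $i$ gives $(1-ka)F([L])\ge0$. Since $a>1/k$, we get $F([L])=0$.

Finally, when $X=B=[L]$, the coalition can produce any outcome $C$ by skipping slots. By (14), $F(C)\le F([L])=0$. So all weights vanish. ∎
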